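\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\KM}{K_{\mathrm M}}
\begin{document}
\title{Asymptotically Optimal Stochastic Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how often a simulation can accept moves, under exact detailed balance,
when it sees each energy change through one estimate whose error has a known
distribution, the same for all moves. Let the estimate be an average of $n$
independent samples, with errors that have exponentially bounded tails and an
absolutely continuous component, and let the temperature be proportional to
$n^{-1/2}$. We construct exact rules which, as $n\to\infty$, are optimal at all
energy changes simultaneously and need half as many samples as the general rule
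of Ball, Fink and Bowler. The optimum is that for Gaussian errors with a shifted
variance. The shift is a universal function of the third cumulant at order
$n^{-1/3}$ or, for symmetric errors, of the fourth cumulant at order $n^{-2/3}$.
We also find the exact optimum for a class of symmetric infinitely divisible
errors, and show that the Wiener-Hopf formula previously proposed as optimal
fails in general.
\end{abstract}

\maketitle

We study Monte Carlo simulation in which the energy change of a proposed move is
available only as a noisy estimate. Ball, Fink and Bowler \cite{bfb} showed that
thermal equilibrium can still be sampled exactly if the error has a known
distribution, which is the same for every move and has a light enough left tail.
They gave two acceptance rules. The first comes from a Wiener-Hopf
factorisation. They argued that it should be optimal, but did not prove this, or
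that it is a probability in general. The second is always a probability but is
not optimal. In this letter we optimise over \emph{all} exact rules. Theorem 1
says precisely when such a rule exists, and Theorem 2 gives the optimum for a
class of infinitely divisible errors. The main result, Theorem 3, gives the
optimum and its leading correction for an average of many light-tailed,
non-singular errors, when the error of the average is comparable to the
temperature.

The closest other work is the penalty method of Ceperley and Dewing \cite{cd},
which is exact for Gaussian errors. They posed the search for the best rule as a
linear programme, and conjectured that the penalty rule is nearly optimal in the
Gaussian case. Nicholls, Fox and Watt \cite{nfw} placed it in a general theory
of randomised acceptance. Seita \emph{et al.}\ \cite{seita} add a correcting
noise to the estimate, as we shall, but their test is approximate. Other methods
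store estimates between moves \cite{ar}, sample sequentially \cite{bms}, or use
the individual samples together with a hard bound on them \cite{tuna,sgc}. They
use information that is not available here, and our optimality statements do not
cover them. For a single estimate with a general error distribution, we know of
no earlier exact rule that improves on Ref.~\cite{bfb}.

We measure energy in units of the temperature, so that $\beta=1$. A move with
true energy change $\Delta$ yields the estimate $x=\Delta+\xi$, where the error
$\xi$ has law $f$ and is drawn afresh for each move. A \emph{rule} is a Borel
function $A$ with values in $[0,1]$, and the move is accepted with probability
$A(x)$. Writing $(\mu\star F)(x)=\int F(x+y)\,\mu(dy)$, the net acceptance
probability is $K=f\star A$. The rule is \emph{exact} if
\begin{equation}
K(\Delta)=e^{-\Delta}K(-\Delta)\quad\text{for all real }\Delta .
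\label{db}
\end{equation}
We call any function obeying eq.~(\ref{db}) \emph{balanced}. The balanced
functions are the products of the Metropolis function $\KM(x)=\min(1,e^{-x})$
with even functions, and a balanced function that is at most $1$ is at most
$\KM$. By Peskun's theorem \cite{peskun}, raising $K$ at every $\Delta$ can only
reduce the asymptotic variance of simulation averages. We therefore seek
optimality at all $\Delta$ at once.

For a signed measure put $\widetilde\mu(p)=\int e^{-py}\mu(dy)$ and
$\mu^\dagger(dy)=e^{y}\mu(-dy)$, so that
$\widetilde{\mu^\dagger}(p)=\widetilde\mu(1-p)$. We call $\mu$ \emph{thermal} if
$\mu^\dagger=\mu$, that is, if $e^{-y/2}\mu(dy)$ is even. Convolutions of
thermal measures are thermal, as is $f*f^\dagger$, and
$\mu\star(\nu\star F)=(\mu*\nu)\star F$. The substitution $y\to-y$ shows that
\begin{equation}
\mu\text{ thermal and }F\text{ balanced}\quad\Longrightarrow\quad
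\mu\star F\text{ balanced}.
\label{thermal}
\end{equation}
In this notation the general rule of Ref.~\cite{bfb} is
\begin{equation}
A_{\rm gen}=f^\dagger\star\KM/\widetilde f(1).
\label{gen}
\end{equation}
It makes the error thermal by adding an independent variable. This is a tilted
form of the symmetrisation problem which Kagan \emph{et al.}\ \cite{kagan}
studied by linear programming duality.

We begin with the tail of $f$. Refs.~\cite{bfb,cd} observed that it must be
exponentially small, while eq.~(\ref{gen}) needs $\widetilde f(1)<\infty$. The
precise condition is slightly weaker than the latter.

\medskip\noindent\textbf{Theorem 1.}
\emph{There is an exact rule which is not zero almost everywhere if and only if
$\sup_t e^{t}\,\Prob(\xi\le-t)<\infty$.}
\medskip

\emph{Proof.} Suppose $A$ is exact and $\int_a^{a+1}A=c>0$. Then
$c\,\Prob(-t-1\le\xi\le-t)\le\int_{a+t}^{a+t+2}K\le e^{-a-t}$, and we sum over
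$t,t+1,\dots$. Conversely, the condition bounds
$f^\dagger([t,t+2])\le e^{t+2}\,\Prob(\xi\le-t)$ uniformly in $t$. Take the
balanced function $H(x)=e^{-x/2}\mathbf 1_{|x|\le1}$. Then $f^\dagger\star H$ is
bounded, and a small multiple of it is an exact rule by eq.~(\ref{thermal}).
$\square$

Next we solve the optimisation exactly for a class of errors. Let $f$ be
symmetric and infinitely divisible, with Gaussian variance $v\ge0$ and L\'evy
measure $\Pi$ (see Ref.~\cite{svh} for these notions and the standard examples).
Define a variable $Y\ge0$ and a law $f_0$ by
\begin{align}
\log\E e^{-qY}&=-\int_0^\infty(1-e^{-qy})(1-e^{-y})\,\Pi(dy),\label{Y}\\
\log\widetilde f_0(p)&=-\frac v2\,p(1-p)
-\int_0^\infty(1-e^{-py})(1-e^{-(1-p)y})\,\Pi(dy).\label{f0}
\end{align}
Here $f_0$ is an infinitely divisible probability law, with L\'evy measure $\Pi$
on $y>0$ and $e^{y}\Pi$ on $y<0$. It is thermal because eq.~(\ref{f0}) is
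unchanged by $p\to1-p$.

\medskip\noindent\textbf{Theorem 2.}
\emph{Let $f$ be symmetric and infinitely divisible.}

\emph{(i) Every exact rule has $K\le f_0\star\KM$ almost everywhere, and
everywhere if $f$ has a density.}

\emph{(ii) If $\Pi(dy)\le dy/[y(e^y-1)]$ on $y>0$, the bound is attained by the
exact rule}
\begin{equation}
A(x)=\Prob(W>x+v/2),\qquad W\ge0,\qquad
\E e^{-qW}=\frac1{(1+q)\,\E e^{-qY}} .
\label{best}
\end{equation}

\emph{(iii) The bound can be attained almost everywhere only if
$\Prob(Y>y)\le e^{-y}$ for all $y>0$.}
\medskip

\emph{Proof.} Comparing eqs.~(\ref{Y}) and (\ref{f0}) at imaginary arguments
shows that $\xi+v/2$ has the law of $\xi_0-Y$, with $\xi_0\sim f_0$ independent
of $Y$. Hence
\[
K=f_0\star H,\qquad H(x)=\E A(x-v/2-Y)\in[0,1].
\]
If $A$ is exact then $\widetilde f_0(1/2)\int e^{x/2}H=\int e^{x/2}K<\infty$.
The even function $e^{x/2}K$ is the convolution of $e^{x/2}H$ with the even
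measure $e^{-y/2}f_0(dy)$, whose Fourier transform has no zeros. So $e^{x/2}H$
is even almost everywhere, and therefore $H\le\KM$ almost everywhere. This gives
(i), both sides being continuous when $f$ has a density. Equality holds almost
everywhere precisely when $H=\KM$ almost everywhere.

The unit exponential law has L\'evy measure $e^{-y}dy/y$. The hypothesis of (ii)
says that this dominates $(1-e^{-y})\Pi(dy)$, so $W$ exists, and $W+Y$ is a unit
exponential when the two are independent. Then $H(x)=\Prob(W+Y>x)=\KM(x)$, which
proves (ii).

For (iii), $H=1$ almost everywhere on $x<0$ gives
$\int[1-A(u-v/2)]\,\Prob(Y<-u)\,du=0$. As $Y$ has no drift, its support contains
$0$, so $A(u-v/2)=1$ for almost all $u<0$. Thus $e^{-y}=H(y)\ge\Prob(Y>y)$ for
almost all $y>0$, and for all $y>0$ by right continuity. $\square$

For Gaussian errors eq.~(\ref{best}) is the penalty rule $\KM(x+v/2)$. For
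logistic errors of unit scale the hypothesis of (ii) holds with equality. Then
$W=0$, and it is optimal to accept just those moves that appear to go downhill.

The main example of Ref.~\cite{bfb} is a sum of $n$ two-sided exponentials of
rate $\alpha$. Here $\Pi(dy)=ne^{-\alpha|y|}dy/|y|$ and
\[
\E e^{-qY}=\left(\frac{\alpha}{\alpha+1}\,\frac{\alpha+1+q}{\alpha+q}\right)^n .
\]
Their Wiener-Hopf formula for this case reads
$\widetilde A(q)=\widetilde K_{\mathrm M}(q)/\E e^{-qY}$, which is the equation
$H=\KM$. By (ii) it is a valid and optimal rule whenever $\alpha\ge n$, since
then $n(e^y-1)\le e^{\alpha y}$. In their Gaussian limit, however,
$\alpha=\sqrt{2n}/\sigma$ with $\sigma$ fixed. The mean of $Y$ tends to
$\sigma^2/2$ and its variance to zero, so $\Prob(Y>\sigma^2/4)\to1$. By (iii),
\emph{the Wiener-Hopf function leaves $[0,1]$ for all large $n$}, whatever
$\sigma>0$ is. Averaged errors therefore need a different construction.

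Let $\epsilon_1,\epsilon_2,\dots$ be independent errors with a common law of
mean zero, variance $\sigma^2$, and third and fourth cumulants $\kappa_3$ and
$\kappa_4$. Averaging $n$ samples at temperature $n^{-1/2}$ gives, in thermal
units,
\begin{equation}
\xi=n^{-1/2}(\epsilon_1+\dots+\epsilon_n).
\label{avg}
\end{equation}
A constant factor in the temperature can be absorbed into the $\epsilon_i$. Let
$\varphi_v$ be the Gaussian density of mean $v/2$ and variance $v$, which is
thermal, and let
\[
P_v=\varphi_v\star\KM
\]
be the acceptance probability of the penalty rule for Gaussian errors of
variance $v$.

The correction to this Gaussian value is fixed by a variational problem. For
real $\kappa$ and $\delta>0$, let $G_{\kappa,\delta}$ be the function with
transform $\widetilde G_{\kappa,\delta}(\zeta)
=\exp(\delta\zeta^2/2+\kappa\zeta^3/6)$ on the imaginary axis. For $\kappa\ne0$
it is a smoothed Airy function, and $\gamma_\delta=G_{0,\delta}$ is the centred
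Gaussian density. With $u_+=\max(u,0)$, define
\begin{equation}
\Gamma(\kappa)=\inf\Big\{\delta+2\!\int\!\omega\ :\ \delta>0,\
\omega\in L^1(\mathbb R)\text{ even},\
G_{\kappa,\delta}\star(u_++\omega)\ge0\Big\}.
\label{Gamma}
\end{equation}

\medskip\noindent\textbf{Theorem 3.}
\emph{Let $\xi$ be given by eq.~(\ref{avg}). Assume that
$\E e^{a|\epsilon_1|}<\infty$ for some $a>0$, and that the law of $\epsilon_1$
has a non-zero absolutely continuous component. Put}
\begin{align*}
&\text{(a)}\quad \ell=n^{-1/6},\quad\kappa=\kappa_3
&&\text{\emph{in general, or}}\\
&\text{(b)}\quad \ell=n^{-1/3},\quad\kappa=-\kappa_4/2
&&\text{\emph{if the law of $\epsilon_1$ is symmetric,}}
\end{align*}
\emph{and let $v_n=\sigma^2+\Gamma(\kappa)\ell^2$. There are numbers
$\eta_n\to0$ such that, for all large $n$, every exact rule satisfies}
\begin{equation}
K(\Delta)\le(1+\eta_n\ell^2)\,P_{v_n}(\Delta)\quad\text{\emph{for all }}\Delta,
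\label{upper}
\end{equation}
\emph{and some exact rule satisfies}
\begin{equation}
K(\Delta)\ge(1-\eta_n\ell^2)\,P_{v_n}(\Delta)\quad\text{\emph{for all }}\Delta .
\label{lower}
\end{equation}
\emph{Moreover, there are universal constants $0<c_\pm<\infty$ such that}
\begin{equation}
\Gamma(\kappa)=c_+\kappa^{2/3}\quad(\kappa\ge0),\qquad
\Gamma(\kappa)=-c_-|\kappa|^{2/3}\quad(\kappa\le0).
\label{signs}
\end{equation}
\medskip

We first prove eq.~(\ref{signs}). We then build a signed kernel of width $\ell$
which makes the error exactly thermal. This kernel gives eq.~(\ref{lower}), and
its mirror image gives eq.~(\ref{upper}).

Write $e_\lambda(u)=e^{-\lambda|u|}$ and $w_L(u)=e^{-|u|/L}/2L$, and let $C$
denote constants independent of $n$. Shifting the contour of inversion shows
that $G_{\kappa,\delta}$ and each of its derivatives are $O(e_\lambda)$ when
$|\kappa|\lambda<\delta$. Two elementary facts will be used repeatedly.

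First, suppose $\int\mu=1$ and $|\mu|\le Ce_\lambda$. If $F>0$ and the Lipschitz
constant $a$ of $\log F$ is small enough in terms of $C$ and $\lambda$, then
\begin{equation}
\mu*F\ge F/2,\qquad \mu\star F\ge F/2 .
\label{pos}
\end{equation}
Indeed each differs from $F$ by at most $F\int(e^{a|u|}-1)|\mu|$. This applies
to $F=w_L$ for large $L$.

Second, let $\chi$ be an even signed measure of mass one with an exponential
moment, and let $\omega$ be even and integrable. Then
\begin{equation}
\chi\star(u_++\omega)=u_++\omega_1,\qquad
2\!\int\!\omega_1=\int\! u^2\chi(du)+2\!\int\!\omega,
\label{hinge}
\end{equation}
with $\omega_1$ even and integrable. This follows by linearity from
$\frac12[(u+y)_++(u-y)_+]-u_+=\frac12(|y|-|u|)_+$. If $\chi$ has a density,
$\omega$ may also be a finite even measure.

\emph{Proof of eq.~(\ref{signs}).} Consider $\mu=G_{\kappa,\tau}*\chi$, with
$\tau>0$ and $\chi$ as above, and write $V_\mu=\tau+\int u^2\chi(du)$. We claim
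that
\begin{equation}
\overline\mu(u):=\int_u^\infty\!\mu\ge0\ \text{ for all }u
\quad\Longrightarrow\quad
\Gamma(\kappa)\le V_\mu\ \text{ and }\ \Gamma(-\kappa)\ge-V_\mu .
\label{test}
\end{equation}
For the first inequality, note that
$(\mu\star u_+)(u)=\int_{-u}^\infty\overline\mu\ge0$. So the pair
$(\tau,\ \chi\star u_+-u_+)$ is admissible in eq.~(\ref{Gamma}), and its value
is $V_\mu$ by eq.~(\ref{hinge}). For the second, suppose
$B=G_{-\kappa,\delta}\star(u_++\omega)\ge0$. The kernel
$\mu*G_{-\kappa,\delta}=\gamma_{\tau+\delta}*\chi$ is even, so
eq.~(\ref{hinge}) gives
\[
\tfrac14\Big(V_\mu+\delta+2\!\int\!\omega\Big)
=\int_{-\infty}^0\mu\star B=\int B\,\overline\mu\ge0 .
\]
This proves the claim. Taking $\chi=w_L$ and using eq.~(\ref{pos}), we see that
$\Gamma$ is finite. Rescaling $u$ gives $\Gamma(r^3\kappa)=r^2\Gamma(\kappa)$
for $r>0$, and in particular $\Gamma(0)=0$. It remains to find, for $\kappa=-2$,
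a function $\mu$ as in eq.~(\ref{test}) with $V_\mu<0$.

We have $G_{-2,\tau}=\Ai*\gamma_\tau$. Let $I(u)=\int_u^\infty\Ai$. A classical
Sturm comparison shows that $I$ is positive. At a zero $a$ of $\Ai$, the
functions $y_\pm(t)=\pm\Ai(a\pm t)/\Ai'(a)$ have the same initial data and obey
$(y_+'y_--y_+y_-')'=2ty_+y_-$. Hence $y_+>y_-$ up to the first positive zero of
$y_-$. The areas of the successive arches of $\Ai$ therefore decrease strictly
to the left, starting from the positive arch that extends to $+\infty$. It
follows that $I$ is bounded, and that $\inf_{u\le u_0}I(u)>0$ for every $u_0$.

Now let $\chi_0=\gamma_1*w_L-(L^2+1)\gamma_1''$, which has mass $1$ and second
moment $-1$. For large $L$, eq.~(\ref{pos}) shows that
\[
\Ai*\chi_0=G_{-2,1}*w_L-(L^2+1)G_{-2,1}''
\]
is positive far to the right. Its tail integral $I_0$ is thus bounded and
eventually positive, so $(1-\eta)I+\eta I_0\ge0$ for some small $\eta>0$. Let
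$\chi$ be $\eta\chi_0$ plus an atom of mass $1-\eta$ at the origin, and take
$\tau=\eta/2$. Then $\overline\mu=\gamma_\tau*[(1-\eta)I+\eta I_0]\ge0$ and
$V_\mu=-\eta/2$. $\square$

We turn to the kernel. A known shift of the error merely translates the rules,
so from now on $f$ denotes the law of $\xi+b$, with $b$ chosen to make
$\int ye^{-y/2}f(dy)=0$. The cumulant expansion gives
$b=\sigma^2/2-\kappa_3/(8\sqrt n)+O(1/n)$, which is $\sigma^2/2+O(\ell^3)$ in
both cases.

We use the following form of the central limit theorem
\cite[Theorem 2.6]{bc}. Suppose the summands have an absolutely continuous
component and a finite moment of order $r+1$, and their first $r\ge2$ moments
agree with those of a Gaussian. Then the normalised sum is within
$O(n^{-(r-1)/2})$ of that Gaussian in total variation. Taking $r=2$ in case (a)
and $r=3$ in case (b), we get
\begin{equation}
\|f-\varphi_{\sigma^2}\|_{\rm TV}=O(\ell^3).
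\label{tv}
\end{equation}

Let $\psi$ be the transform of the law obtained from that of $\epsilon_1$ by
weighting with $e^{-\epsilon_1/(2\sqrt n)}$, normalising and centring. Thus
$\widetilde f(\frac12+p)=\widetilde f(\frac12)\,\psi(p/\sqrt n)^n$. Put
\[
U(z)=\psi(z)\psi(-z),\qquad
Q(U)=1+\tfrac12(1-U)+\tfrac38(1-U)^2+\tfrac5{16}(1-U)^3 .
\]
Here $Q$ is a Taylor polynomial of $U^{-1/2}$, and $Q(U)<U^{-1/2}$ for $0<U<1$.
Given $\delta>0$, define a signed measure $\Theta$ by
\begin{equation}
\widetilde\Theta(\tfrac12+p)=Q\big(U(p/\sqrt n)\big)^n\,e^{\delta\ell^2p^2/2}.
\label{Theta}
\end{equation}
The measure $e^{-y/2}\Theta(dy)$ is a Gaussian convolved with a finite linear
combination of convolution powers of a symmetric law. So $\Theta$ is thermal,
and it is finite for large $n$. Let
\begin{equation}
M\propto f^\dagger*\Theta,\qquad N\propto f*\Theta,
\label{MN}
\end{equation}
each normalised to mass one. The role of $Q$ is to cancel the spread of
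$f^\dagger$, which causes the loss in eq.~(\ref{gen}), while keeping the phase
of its transform, which is what makes $f*M$ thermal. Write the rescaled
densities as $m(u)=\ell M(\ell u)$ and $\nu(u)=\ell N(\ell u)$.

\medskip\noindent\textbf{Lemma.}
\emph{Under the assumptions of Theorem 3, for each $\delta>0$ and all small
enough $\lambda>0$,}
\begin{equation}
|m-G_{\kappa,\delta}|+|\nu-G_{-\kappa,\delta}|\le o(1)\,e_\lambda
\qquad(n\to\infty).
\label{conv}
\end{equation}
\emph{Both $M$ and $N$ have mean $\delta\ell^2/2+O(\ell^3)$ and second moment
$\delta\ell^2+O(\ell^3)$.}
\medskip

\emph{Proof.} Put
\[
h=\frac1{\ell\sqrt n},\qquad R(z)=\psi(-z)Q(U(z)),\qquad
\Psi(\zeta)=R(h\zeta)^ne^{\delta\zeta^2/2}.
\]
The transforms of $m$ and $\nu$ are then
\begin{equation}
\widetilde m(\zeta)=\frac{\Psi(\zeta-\ell/2)}{\Psi(-\ell/2)},\qquad
\widetilde\nu(\zeta)=\frac{\Psi(\ell/2-\zeta)}{\Psi(\ell/2)} .
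\label{mt}
\end{equation}
Let $\theta=1/(nh^3)$, which is $1$ in case (a) and $n^{-1/2}$ in case (b). In
both cases $h\to0$ and $nh^8\to0$.

The function $R$ is analytic and bounded, uniformly in large $n$, on a fixed
strip about the imaginary axis. On a small fixed disc $|z|\le z_0$ write
$\log R=R_1+R_2$, where
\[
R_1=\tfrac12\log\frac{\psi(-z)}{\psi(z)}=\frac{k_3z^3}{6}+O(\theta|z|^5),\qquad
R_2=\log\big(U^{1/2}Q(U)\big)=-\frac{35}{128}k_2^4z^8+O(|z|^{10}).
\]
Here $k_j$ are the cumulants of the weighted law, so $k_2\to\sigma^2$ and
$k_3/\theta\to\kappa$. The factor $\theta$ in case (b) arises because $R_1$
depends analytically on the weighting parameter $1/(2\sqrt n)$ and, by symmetry,
vanishes when that parameter is zero. It follows that
$\Psi\to\widetilde G_{\kappa,\delta}$ locally uniformly.

To dominate $\Psi$, let $z=h\zeta$ with $|\re\zeta|\le2\lambda\le1$. Suppose
first that $|z|\le z_0$. The function $R_1$ is imaginary on the imaginary axis
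and $R_1'=O(\theta|z|^2)$, so $\re R_1\le C\theta|\re z||z|^2$. If $z_0$ is
small, then $\re R_2\le0$ when $|\re z|\le|z|/20$, and
$\re R_2\le C|\re z|^8$ otherwise. Hence
$|R(h\zeta)|^n\le C\exp(C\lambda|\zeta|^2)$, with $C$ independent of $\lambda$.

Suppose next that $|z|>z_0$, so that $|\im z|\ge z_0/2$ for large $n$. The
absolutely continuous component keeps $|\psi(iy)|$ bounded away from $1$ on
$|y|\ge z_0/2$. This is uniform in large $n$, since before centring the weighted
law converges in total variation. The same is then true of
$|R(iy)|=U^{1/2}Q(U)$. As $R'$ is bounded and $\re z\to0$, we get $|R(z)|\le1$.

For small $\lambda$ we conclude that $|\Psi(\zeta)|\le
Ce^{-\delta(\im\zeta)^2/4}$ on $|\re\zeta|\le2\lambda$. Inverting
eq.~(\ref{mt}) along $\re\zeta=\pm\lambda$ gives eq.~(\ref{conv}) by dominated
convergence. Finally $\Psi(\zeta)=1+\delta\zeta^2/2+O(|\zeta|^3)$ near the
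origin, uniformly in $n$, and differentiating eq.~(\ref{mt}) gives the moments.
$\square$

The moments enter as follows. Suppose $\rho$ has mass one, mean $V/2+O(\ell^3)$
and second moment $V+O(\ell^3)$, with $V=O(\ell^2)$ and
$\int|y|^3|\rho|=O(\ell^3)$. Since
$\partial_v\varphi_v=\frac12(\varphi_v''-\varphi_v')$, Taylor's formula gives,
for $v$ near $\sigma^2$,
\begin{equation}
\|\varphi_v*\rho-\varphi_{v+V}\|_1=O(\ell^3).
\label{taylor}
\end{equation}
Also, $\KM'+\KM''$ is minus a unit atom at the origin. Writing $P=P_{\sigma^2}$
and $D(\Delta)=\varphi_{\sigma^2}(-\Delta)$, we therefore have, uniformly in
$\Delta$,
\begin{equation}
P_{\sigma^2+V}=P-\tfrac12VD+O(V^2).
\label{PV}
\end{equation}
For an exact rule $K/P_{v_n}$ is even, and $P_{v_n}$ is bounded below on
$\Delta\le0$. So it suffices to prove eqs.~(\ref{upper}) and (\ref{lower}) in
additive form, comparing $K$ with $P-\frac12\Gamma(\kappa)\ell^2D$ up to a
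uniform error $o(\ell^2)$. In both proofs we write
\[
G=G_{\kappa,\delta},\qquad k(u)=\KM(\ell u),\qquad J=(1-k)/\ell .
\]
The function $J$ is non-decreasing and $1$-Lipschitz, with $0\le J\le u_+$ and
$u_+-J\le\ell u_+^2/2$.

\emph{Proof of eq.~(\ref{lower}).} Take a pair $(\delta,\omega_0)$ admissible in
eq.~(\ref{Gamma}), and let $\lambda$ be as in the Lemma. Put
$\Omega=w_L+w_L*|\omega_0|$ with $L\ge4/\lambda$ large, and
$\omega=\omega_0+\eta\Omega$ with $\eta>0$. As $\log\Omega$ is $1/L$-Lipschitz,
eq.~(\ref{pos}) gives
\[
B:=G\star(u_++\omega)\ge\eta\,\Omega/2 .
\]
Our rule is
\begin{equation}
A=M\star H,\qquad H(x)=\KM(x)\,[1-\ell\,\omega(x/\ell)] .
\label{rule}
\end{equation}
Since $H$ is balanced and $f*M\propto f*f^\dagger*\Theta$ is thermal, $f\star A$
satisfies eq.~(\ref{db}) exactly. We must check that $0\le A\le1$ for large $n$.

The function $\log k$ is $\ell$-Lipschitz, so
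\[
\Big|\frac{A(\ell u)}{k(u)}-1\Big|
\le\int|m(y)|\Big(e^{\ell|y|}-1+\ell e^{\ell|y|}|\omega(u+y)|\Big)dy=O(\ell),
\]
and $A\ge0$. For the other bound we need the positivity of
\[
[1-A(\ell u)]/\ell=m\star(J+k\omega).
\]
This is at least $J(u)-C$. It is therefore positive on $u\ge u_0$, for a fixed
large $u_0$ and all large $n$. Its difference from $B$ is at most
\[
o(1)\;e_\lambda\star(u_++|\omega|)
+C\ell\;e_\lambda\star(u_+^2+u_+|\omega|).
\]
Here $e_\lambda\star|\omega|\le C\Omega$. The other three convolutions are at
most $Ce^{\lambda u}$, which on $u\le u_0$ is at most $C\Omega$. So on
$u\le u_0$ the difference is $o(1)\Omega$, while $B\ge\eta\Omega/2$. Thus
$A\le1$.

By eqs.~(\ref{tv}) and (\ref{taylor}), the acceptance probability is
\[
K(\Delta)=P_{\sigma^2+\delta\ell^2}(\Delta)
-\ell^2\!\int(\varphi_{\sigma^2}*M)(\ell u-\Delta)\,k(u)\,\omega(u)\,du
+O(\ell^3).
\]
The integral tends to $D(\Delta)\int\omega$ uniformly in $\Delta$, because
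$\varphi_{\sigma^2}*M$ converges uniformly to the uniformly continuous function
$\varphi_{\sigma^2}$. By eq.~(\ref{PV}),
\[
K=P-\tfrac12\Big(\delta+2\!\int\!\omega\Big)\ell^2D+o(\ell^2).
\]
We can bring $\delta+2\int\omega$ arbitrarily close to $\Gamma(\kappa)$. A
diagonal choice of $(\delta,\omega_0,\eta)$, varying slowly with $n$, gives
eq.~(\ref{lower}). $\square$

\emph{Proof of eq.~(\ref{upper}).} Suppose it fails. Then there are $\eta>0$
and, along a subsequence, exact rules $A_n$ and points $\Delta_n$ such that
$K_n=f\star A_n$ satisfies
\begin{equation}
K_n(\Delta_n)\ge P(\Delta_n)-\tfrac12\Gamma(\kappa)\ell^2D(\Delta_n)+\eta\ell^2 .
\label{contra}
\end{equation}
We shall extract from these rules an admissible pair in eq.~(\ref{Gamma}) whose
value is less than $\Gamma(\kappa)$.

Fix $0<\delta<\eta/\sup D$, and take $\lambda$ from the Lemma. Let $S$ be the
thermal probability law whose rescaled density is
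\[
s(u)=\ell S(\ell u)=(1-L^2\ell^2/4)\,e^{\ell u/2}w_L(u).
\]
Fix $L\ge4/\lambda$ so large that eq.~(\ref{pos}) gives $\nu*s\ge s/2$ for all
large $n$. Then $\rho=N*S$ is a probability law, and eq.~(\ref{taylor}) applies
to it with $V=(\delta+2L^2)\ell^2$.

The function $H_n=\rho\star A_n$ takes values in $[0,1]$. By eq.~(\ref{MN}) it
is proportional to $(S*\Theta)\star K_n$, so it is balanced. In other words,
every exact rule itself obeys detailed balance once it has been smoothed by
$\rho$, on the small scale $\ell$. We may thus write
\[
H_n(\ell u)=k(u)[1-\ell\,\omega_n(u)],\qquad
\omega_n\text{ even},\qquad 0\le\omega_n\le1/\ell .
\]
Eqs.~(\ref{tv}) and (\ref{taylor}) give
$K_n=\varphi_{\sigma^2-V}\star H_n+O(\ell^3)$. Combining this with
eqs.~(\ref{PV}) and (\ref{contra}), we find
\begin{equation}
\int\varphi_{\sigma^2-V}(\ell u-\Delta_n)\,k(u)\,\omega_n(u)\,du
\le\tfrac12\big[\delta+2L^2+\Gamma(\kappa)\big]D(\Delta_n)-\eta+o(1).
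\label{mass}
\end{equation}
The left side is non-negative. Hence $D(\Delta_n)$ stays away from zero,
$\Delta_n$ is bounded, and $\int_{|u|\le1/\ell}\omega_n\le C$. Along a further
subsequence $\Delta_n$ converges, and $\omega_n$ converges vaguely to a finite
even measure $\omega_\infty\ge0$, of mass $Z$ say. Restricting the integral in
eq.~(\ref{mass}) to larger and larger compact sets gives
\begin{equation}
2Z-2L^2\le\Gamma(\kappa)+\delta-2\eta/\sup D .
\label{Z}
\end{equation}

We now undo the smoothing. The function $B_n(u)=[1-A_n(\ell u)]/\ell$ is
non-negative, and $(\nu*s)\star B_n=J+k\omega_n$. Define $q_n$ by $q_n*s=G$,
that is,
\[
\widetilde q_n(\zeta)=\widetilde G(\zeta)\,
\frac{1-L^2(\zeta-\ell/2)^2}{1-L^2\ell^2/4},
\qquad\text{so that}\quad |q_n-(G-L^2G'')|\le C\ell\,e_\lambda .
\]
Since $G*G_{-\kappa,\delta}=\gamma_{2\delta}\ge0$, the Lemma gives
$G*\nu\ge-o(1)\,e_{\lambda/2}\ge-o(1)\,\nu*s$. Therefore
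\[
q_n\star(J+k\omega_n)=(G*\nu)\star B_n\ge-o(1)\,(J+k\omega_n).
\]
The right side tends to zero in $L^1$ on compact sets. On the left, the part of
$\omega_n$ on $|u|\le1/\ell$ has bounded mass, and the rest contributes
$O(e^{-\lambda/\ell}/\ell)$ on compact sets. So the left side is locally bounded
and converges pointwise, and its continuous limit satisfies
\[
(G-L^2G'')\star(u_++\omega_\infty)\ge0 .
\]
Now $G-L^2G''=G_{\kappa,\delta/2}*\chi$, where
$\chi=\gamma_{\delta/2}-L^2\gamma_{\delta/2}''$ has second moment
$\delta/2-2L^2$. By eq.~(\ref{hinge}) we obtain an admissible pair
$(\delta/2,\omega_1)$ with $2\int\omega_1=\delta/2-2L^2+2Z$. Using
eq.~(\ref{Z}),
\[
\Gamma(\kappa)\le\delta+2Z-2L^2\le\Gamma(\kappa)+2\delta-2\eta/\sup D
<\Gamma(\kappa).
\]
This contradiction completes the proof of Theorem 3. $\square$

We can now compare with the earlier rules, under the assumptions of Theorem 3.
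For eq.~(\ref{gen}), both $f$ and $f^\dagger/\widetilde f(1)$ converge to
$\varphi_{\sigma^2}$, so the acceptance probability tends to $P_{2\sigma^2}$,
whereas the optimum tends to $P_{\sigma^2}$. At a given temperature the general
rule thus needs asymptotically twice as many samples for the same acceptance.
With $\sigma=2$, for example, it accepts $16\%$ of moves with $\Delta=0$ in the
limit, against an optimum of $32\%$. For a sum of one-sided exponential errors,
one of the two Wiener-Hopf factors is trivial and that formula coincides with
eq.~(\ref{gen}). So the Wiener-Hopf rule need not be optimal even when it is a
probability.

The factor of two can be gained without solving eq.~(\ref{Gamma}). By
eq.~(\ref{pos}), $M*S$ is a probability law for large fixed $L$ and large $n$.
Adding a variable with this law to the shifted estimate, and then applying the
Metropolis test, is an exact rule. By eqs.~(\ref{tv}) and (\ref{taylor}) its
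acceptance is within a factor $1+O(\ell^2)$ of the optimum. The finer result,
eq.~(\ref{signs}), shows that the Gaussian value is not an upper limit. For
large $n$, errors with $\kappa_3<0$, or symmetric errors with $\kappa_4>0$,
allow strictly more acceptance at each fixed $\Delta$ than Gaussian errors of
the same variance. The opposite signs allow strictly less.

Because eqs.~(\ref{upper}) and (\ref{lower}) are multiplicative and hold at
every $\Delta$, they carry over to the Dirichlet form of the simulation. For any
energy landscape and any symmetric proposal, the rule of Theorem 3 therefore has
the largest spectral gap among exact rules, up to a factor $1+o(\ell^2)$.
Several questions remain. We have characterised $c_\pm$ by eq.~(\ref{Gamma}) but
have not evaluated them, and we have not estimated how large $n$ must be. Nor do
our results cover errors whose distribution is unknown or depends on $\Delta$.

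\end{document}
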